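# A DIRECT CONVERGENCE PROOF FOR AN INTERIOR POINT METHOD IN SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein and Still approximate a generalized semi-infinite problem with convex lower level problems by smooth finite problems. Their main theorem states that accumulation points of Fritz John points of these problems yield Fritz John points of the semi-infinite problem, provided that the reduction ansatz holds in the limit and that the lower level Jacobians of the inactive constraints are nonsingular there. We give a short, self-contained proof. It passes to the limit in the multipliers and then solves a linear system, without the implicit function theorem, barrier problems, local reduction, or derivatives of optimal value functions. One further identity shows that, for nonzero smoothing parameters, strict complementarity can be dropped from the hypotheses.

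**Key words.** generalized semi-infinite optimization, convexity, smoothing, Fritz John point, reduction ansatz

**AMS subject classifications.** 90C34, 90C25, 90C46, 65K05

## 1. Introduction

This article concerns the smoothing method of Stein and Still [7] for the *generalized semi-infinite optimization problem*

$$GSIP:\quad \text{minimize } f(x)\quad\text{subject to } x\in M,$$

where

$$M=\{x\in\mathbb R^n\mid g_j(x,y)\le 0,\ y\in Y(x),\ j\in J\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_\ell(x,y)\le 0,\ \ell\in L\}.$$

Here $J=\{1,\dots,p\}$, $L=\{1,\dots,s\}$, and $f$, $g_j$, $v_\ell$ are real-valued $C^2$-functions.

The method applies when the lower level problems, which maximize $g_j(x,\cdot)$ over $Y(x)$, are convex. It replaces them by their Karush–Kuhn–Tucker systems and smooths the complementarity conditions with a parameter $\tau$. This produces finite problems $P_\tau$. The main result of Stein and Still [7, Theorem 4.5] says that Fritz John points of $P_\tau$ accumulate, for $\tau\to0$, at Fritz John points of *GSIP*. Its hypotheses at the accumulation point are the reduction ansatz and a nonsingularity condition for the inactive constraints.

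The proof in [7] eliminates the lower level variables first and takes the limit afterwards. It characterizes nondegeneracy by a nonsingular Jacobian (Lemma 2.7 there), relates the smoothed systems to barrier problems (Lemma 3.2), and solves them by the implicit function theorem (Proposition 4.1). It then constructs locally reduced problems (Lemma 4.2), transfers the Fritz John condition to them (Lemma 4.4), and identifies the limit through the gradient formula for optimal value functions (Lemma 2.2).

We take the limit first, and none of these six steps is then needed. After a rescaling, the multiplier equations of $P_\tau$ do not contain $\tau$, so they remain valid at the accumulation point. After a shift of the multipliers, one of them is the desired Fritz John equation with two additional terms. The other equations force these terms to vanish.

The method is also treated in the monograph [5]. The article [6] studies when the limit is a Karush–Kuhn–Tucker point, and [8] gives a variant with feasible iterates. Our comparison is with the proof in [7]. We know of no simpler earlier proof, but have not had access to the full texts of [5, 6, 8].

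Two of our tools are well established. Limits of stationarity conditions of smoothed problems are standard for programs with equilibrium constraints [1, 3]. Using first the second order condition and then linear independence to show that a vector vanishes is the classical argument of sensitivity analysis [2]. Our contribution is to apply this argument directly to the shifted limit multipliers, where it replaces the whole reduction theory. For bilevel programs without strict complementarity, [9] analyzes a related smoothing under linear independence and a strong second order condition, by way of lower level solution mappings.

Section 2 fixes the terminology, and section 3 derives the multiplier equations. Section 4 proves the theorem of Stein and Still and then an extension to certain degenerate lower level problems. The extension is illustrated in section 5.

## 2. Preliminaries

**2.1. The reduction ansatz.** We use the notation of [7]. Derivatives of scalar functions are row vectors, and $v=(v_1,\dots,v_s)^\top$. The $j$th lower level problem has the Lagrangian

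$$\mathcal L_j(x,y,\gamma)=g_j(x,y)-\gamma^\top v(x,y)$$

and the Karush–Kuhn–Tucker system

$$D_y\mathcal L_j(x,y,\gamma)=0,\qquad \gamma\ge0,\qquad v(x,y)\le0,\qquad \gamma_\ell v_\ell(x,y)=0,\ \ \ell\in L.\tag{2.1}$$

We put

$$L_0(x,y)=\{\ell\in L\mid v_\ell(x,y)=0\},\qquad T(x,y)=\{\eta\in\mathbb R^m\mid D_yv_\ell(x,y)\eta=0,\ \ell\in L_0(x,y)\},$$

and

$$A^j(x,y,\gamma)=\begin{pmatrix}D_y^2\mathcal L_j(x,y,\gamma)&-D_y^\top v(x,y)\\-\operatorname{diag}(\gamma)D_yv(x,y)&-\operatorname{diag}(v(x,y))\end{pmatrix}.$$

For $x\in M$ let $Y_0^j(x)=\{y\in Y(x)\mid g_j(x,y)=0\}$ and $J_0(x)=\{j\in J\mid Y_0^j(x)\ne\emptyset\}$. If $j\in J_0(x)$, then $Y_0^j(x)$ is the set of global maximizers of the $j$th lower level problem.

**Definition 2.1.** *The reduction ansatz holds at $x\in M$ if, for all $j\in J_0(x)$ and $y\in Y_0^j(x)$, the following conditions are met, where $\gamma$ is the solution of (2.1), which is unique by the first condition:*

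- (LICQ) *the vectors $D_yv_\ell(x,y)$, $\ell\in L_0(x,y)$, are linearly independent;*
- (SCS) *$\gamma_\ell>0$ for all $\ell\in L_0(x,y)$;*
- (SOSC) *$\eta^\top D_y^2\mathcal L_j(x,y,\gamma)\eta<0$ for all $\eta\in T(x,y)\setminus\{0\}$.*

*Such an $x$ is a Fritz John point of GSIP if zero is a nontrivial nonnegative linear combination of $Df(x)$ and the vectors $D_x\mathcal L_j(x,y,\gamma)$ belonging to these $j$, $y$, $\gamma$.*

**2.2. Convex lower level problems.** The following assumption is in force throughout.

*Assumption 1.* For each $x\in\mathbb R^n$ the functions $-g_j(x,\cdot)$, $j\in J$, and $v_\ell(x,\cdot)$, $\ell\in L$, are convex.

In [7] the sets $Y(x)$ are also required to be bounded and to have Slater points. We do not need these requirements.

**2.3. NCP functions.** Let $\psi_\tau(a,b)$ be either of the two smoothed nonlinear complementarity problem (NCP) functions

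$$\tfrac12\Big(a+b-\sqrt{(a-b)^2+4\tau^2}\Big),\qquad a+b-\sqrt{a^2+b^2+2\tau^2}.$$

The next facts are known (cf. [4] and [7, Lemma 2.8]). We include their verification.

**Lemma 2.2.** *If $\psi_\tau(a,b)=0$, then $a,b\ge0$ and $ab=\tau^2$. If in addition $(a,b)\ne(0,0)$, which is automatic for $\tau\neq0$, then $D\psi_\tau(a,b)=(b,a)/(a+b)$.*

*Proof.* At a zero the square root equals $a+b$. Thus $a+b\ge0$, and squaring gives $ab=\tau^2$, so that $a,b\ge 0$. For the gradient, differentiate and replace the square root by $a+b>0$. □

## 3. The smoothed problems

In the variable $z=(x,y^1,\gamma^1,\dots,y^p,\gamma^p)$, the problems of Stein and Still read

$$P_\tau:\quad\min_z f(x)\quad\text{s.t.}\quad\begin{aligned}g_j(x,y^j)&\le0,\\ D_y\mathcal L_j(x,y^j,\gamma^j)&=0,\\ \psi_\tau(\gamma_\ell^j,-v_\ell(x,y^j))&=0,\qquad \ell\in L,\ j\in J.\end{aligned}$$

From now on, functions in an expression with index $j$ are evaluated at $(x,y^j,\gamma^j)$.

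As usual, a feasible point $z$ is a *Fritz John point of $P_\tau$* if there are multipliers $\kappa\ge0$, $\lambda_j\ge0$, $\rho^j\in\mathbb R^m$, $\tilde\sigma^j\in\mathbb R^s$, not all zero, such that $\lambda_jg_j=0$ for all $j$ and $z$ is a critical point of

$$\kappa f+\sum_{j\in J}\Big(\lambda_jg_j+D_y\mathcal L_j\,\rho^j+\sum_{\ell\in L}\tilde\sigma_\ell^j\,\psi_\tau(\gamma_\ell^j,-v_\ell)\Big).\tag{3.1}$$

The method uses only $\tau\ne0$. We also admit $\tau=0$ at points where $\psi_0$ is differentiable, that is, where all pairs $(\gamma^j_\ell,v_\ell)$ are nonzero (cf. Remark 4.2).

**Lemma 3.1.** *Let $z$ be a Fritz John point of $P_\tau$. Then there is a unit vector $w=(\kappa,(\lambda_j,\rho^j,\sigma^j)_{j\in J})$ with $\kappa,\lambda_j\ge0$ such that, with the abbreviation*

$$\mu_\ell^j=(\lambda_j-\sigma_\ell^j)\,\gamma_\ell^j,$$

*the following equations hold for all $j\in J$ and $\ell\in L$:*

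$$\kappa Df+\sum_{j\in J}\Big(\lambda_jD_x\mathcal L_j+(\rho^j)^\top D_xD_y^\top\mathcal L_j+(\mu^j)^\top D_xv\Big)=0,\tag{3.2}$$

$$(\rho^j)^\top D_y^2\mathcal L_j+(\mu^j)^\top D_yv=0,\tag{3.3}$$

$$D_yv_\ell\,\rho^j+\sigma_\ell^jv_\ell=0,\tag{3.4}$$

$$\lambda_jg_j=0.\tag{3.5}$$

*Proof.* By Lemma 2.2, the gradient of $\psi_\tau(\gamma_\ell^j,-v_\ell)$ at $z$ is the gradient of $-\gamma_\ell^jv_\ell$ divided by $\gamma_\ell^j-v_\ell>0$. Hence $z$ remains a critical point if the innermost sum in (3.1) is replaced by $-\sum_\ell\sigma_\ell^j\gamma_\ell^jv_\ell$, with the constants $\sigma_\ell^j=\tilde\sigma_\ell^j/(\gamma_\ell^j-v_\ell)$. The resulting vector $w$ is nonzero, and we scale it to unit length.

For $D_\bullet=D_x$ and for $D_\bullet=D_y$ we have

$$\lambda_jD_\bullet g_j-\sum_{\ell\in L}\sigma_\ell^j\gamma_\ell^jD_\bullet v_\ell=\lambda_jD_\bullet\mathcal L_j+(\mu^j)^\top D_\bullet v.$$

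Since $D_y\mathcal L_j=0$ at $z$, differentiation with respect to $x$, $y^j$, and $\gamma_\ell^j$ gives (3.2), (3.3), and (3.4), respectively. Equation (3.5) is part of the definition. □

## 4. Convergence results

We can now prove the theorem of Stein and Still.

**Theorem 4.1** (cf. [7, Theorem 4.5]). *Let Assumption 1 hold, let $\tau_\nu\to0$, and let $z^\nu$ be Fritz John points of $P_{\tau_\nu}$ with an accumulation point $z^*=(x^*,y^{1,*},\gamma^{1,*},\dots,y^{p,*},\gamma^{p,*})$. Then $x^*\in M$.*

*Suppose that the reduction ansatz holds at $x^*$ and that $A^j(x^*,y^{j,*},\gamma^{j,*})$ is nonsingular for each $j\in J\setminus J_0(x^*)$. Then $x^*$ is a Fritz John point of GSIP. More precisely, for $j\in J_0(x^*)$ the point $y^{j,*}$ lies in $Y_0^j(x^*)$ and has the multiplier $\gamma^{j,*}$, and*

$$\kappa Df(x^*)+\sum_{j\in J_0(x^*)}\lambda_jD_x\mathcal L_j(x^*,y^{j,*},\gamma^{j,*})=0\tag{4.1}$$

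*holds with numbers $\kappa,\lambda_j\ge0$ that are not all zero.*

*Proof. Step 1: the limit.* Choose unit vectors $w^\nu$ by Lemma 3.1. Along a subsequence, $(z^\nu,w^\nu)$ converges to $(z^*,w)$, where $\|w\|=1$ and $\kappa,\lambda_j\ge0$. By continuity, $(z^*,w)$ satisfies (3.2)–(3.5). By continuity and Lemma 2.2, each triple $(x^*,y^{j,*},\gamma^{j,*})$ satisfies (2.1) and $g_j\le 0$.

In particular, $y^{j,*}$ is a critical point of the concave function $\mathcal L_j(x^*,\cdot,\gamma^{j,*})$. For all $y\in Y(x^*)$ it follows that

$$g_j(x^*,y)\le\mathcal L_j(x^*,y,\gamma^{j,*})\le\mathcal L_j(x^*,y^{j,*},\gamma^{j,*})=g_j(x^*,y^{j,*})\le0.$$

Thus $x^*\in M$, and $j\in J_0(x^*)$ holds exactly when $g_j(x^*,y^{j,*})=0$.

*Step 2: the linear system.* Fix $j\in J$, evaluate all functions at $z^*$, and omit the superscripts. We claim that

$$\rho=0,\qquad\mu=0,\qquad\text{and}\qquad\lambda_j=0\ \Rightarrow\ \sigma=0.\tag{4.2}$$

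If $j\notin J_0(x^*)$, then $\lambda_j=0$ by (3.5), so $\mu=-\operatorname{diag}(\gamma)\sigma$. Equations (3.3) and (3.4) now say that $(\rho^\top,\sigma^\top)A^j=0$. As $A^j$ is nonsingular, (4.2) follows.

Let $j\in J_0(x^*)$, and write $L_0=L_0(x^*,y^{j,*})$. For $\ell\in L_0$, equation (3.4) gives $D_yv_\ell\,\rho=0$, so that $\rho\in T(x^*,y^{j,*})$. For $\ell\notin L_0$ we have $\gamma_\ell=0$ and hence $\mu_\ell=0$. Multiplication of (3.3) by $\rho$ therefore yields

$$\rho^\top D_y^2\mathcal L_j\,\rho=-\sum_{\ell\in L}\mu_\ell\,D_yv_\ell\,\rho=0,$$

and the SOSC gives $\rho=0$. Then (3.3) becomes $\sum_{\ell\in L_0}\mu_\ell D_yv_\ell=0$, and the LICQ gives $\mu=0$. If also $\lambda_j=0$, then $\sigma_\ell\gamma_\ell=-\mu_\ell=0$, while $\sigma_\ell v_\ell=0$ by (3.4). By SCS, $\gamma_\ell$ and $v_\ell$ are not both zero, so $\sigma=0$. This proves (4.2).

By (4.2) and (3.5), equation (3.2) is precisely (4.1). If $\kappa$ and all $\lambda_j$ vanished, then (4.2) would give $w=0$, contrary to $\|w\|=1$. □

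*Remark 4.2.* Our differentiability convention for $\tau_\nu=0$ does not restrict the theorem. Its hypotheses imply that all pairs $(\gamma_\ell^j,v_\ell)$ are nonzero at $z^*$. For $j\in J_0(x^*)$ this is SCS, and for the other $j$ a zero pair would produce a zero row in $A^j$. Hence $P_0$ is a smooth problem near $z^*$.

The remainder of the article is not needed for Theorem 4.1. It shows that multiplying (3.3) by $\rho^j$ *before* the limit is taken gives (4.1) under weaker regularity assumptions.

**Theorem 4.3.** *Let Assumption 1 hold, let $0\ne\tau_\nu\to0$, and let $z^*$ be an accumulation point of Fritz John points $z^\nu$ of $P_{\tau_\nu}$. Then $x^*\in M$. Suppose that, with all derivatives taken at $z^*$,*

(a) *for each $j\in J$ we have $\ker D_y^2\mathcal L_j\cap\ker D_yv=\{0\}$;*

(b) *for each $j\in J_0(x^*)$ the LICQ holds at $y^{j,*}$, and $\eta^\top D_xD_y^\top\mathcal L_j=0$ for all $\eta\in T(x^*,y^{j,*})\cap\ker D_y^2\mathcal L_j$.*

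*Then (4.1) holds with $\kappa,\lambda_j\ge0$ not all zero, and for $j\in J_0(x^*)$ the point $y^{j,*}$ lies in $Y_0^j(x^*)$ and has the multiplier $\gamma^{j,*}$.*

*Proof.* Step 1 above applies without change. At $(z^\nu,w^\nu)$, multiply (3.3) by $\rho^j$ and insert (3.4) and $\gamma_\ell^jv_\ell=-\tau_\nu^2$. With superscripts omitted, this gives

$$\rho^\top D_y^2\mathcal L_j\,\rho=\sum_{\ell\in L}\mu_\ell\sigma_\ell v_\ell=\tau_\nu^2\Big(\|\sigma\|^2-\lambda_j\sum_{\ell\in L}\sigma_\ell\Big).$$

The matrix $D_y^2\mathcal L_j$ is negative semidefinite and $\tau_\nu\neq0$, so the expression in parentheses is nonpositive. In the limit $(z^*,w)$ we thus obtain

$$\|\sigma\|^2\le\lambda_j\sum_{\ell\in L}\sigma_\ell\qquad\text{and}\qquad\rho^\top D_y^2\mathcal L_j\,\rho=0.$$

By semidefiniteness, the second relation implies $D_y^2\mathcal L_j\,\rho=0$.

If $\lambda_j=0$, then $\sigma=0$ and $\mu=0$. Equation (3.4) gives $D_yv\,\rho=0$, and (a) gives $\rho=0$. Such an index contributes nothing to (3.2). Since $w\neq0$, it also follows that $\kappa$ and the $\lambda_j$ are not all zero.

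If $\lambda_j>0$, then $j\in J_0(x^*)$. As in Step 2, we have $\rho\in T(x^*,y^{j,*})$ and $\mu_\ell=0$ for $\ell\notin L_0$. Equation (3.3) reads $\mu^\top D_yv=0$, so (b) gives both $\mu=0$ and $\rho^\top D_xD_y^\top\mathcal L_j=0$. Hence (3.2) again reduces to (4.1). □

The LICQ and the SOSC at $y^{j,*}$ imply (a) and (b) for the index $j$, because $\ker D_yv\subset T(x^*,y^{j,*})$. Nonsingularity of $A^j$ implies (a) for that index. For nonzero parameters, (4.1) therefore remains true if SCS is deleted from the hypotheses of Theorem 4.1.

## 5. Examples

**5.1. Design centering.** Problem 4 of [7] asks for a largest axis-parallel box in a planar region. Its data are $f(x)=-(x_1-x_3)(x_2-x_4)$ and

$$g(y)=\big(-y_1-y_2^2,\ \ y_1/4+y_2-3/4,\ \ -y_2-1\big)^\top,$$

$$v(x,y)=(y_1-x_1,\ \ y_2-x_2,\ \ x_3-y_1,\ \ x_4-y_2)^\top.$$

Stein and Still observe numerical convergence to a box with $x_4^*=-1$. There $Y_0^3(x^*)$ is a whole edge, so the reduction ansatz fails, and they leave the analysis of such cases open [7, section 6].

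Theorem 4.3 covers this problem. The matrix $D_yv$ has rank two, which gives (a). All mixed derivatives $D_xD_y^\top\mathcal L_j$ vanish, and the LICQ holds at each point of a box with positive side lengths, which gives (b). Consequently, for $0\neq\tau_\nu\to0$, every accumulation point of Fritz John points with $x_1^*>x_3^*$ and $x_2^*>x_4^*$ yields a feasible box and satisfies (4.1).

**5.2. The condition on mixed derivatives.** The second requirement in (b) cannot simply be omitted. Let $n=2$, $m=p=s=1$, and

$$f(x)=x_2-\tfrac45x_1,\qquad g_1(x,y)=x_1y-x_2,\qquad v(x,y)=y^2-1.$$

For $\tau\ne0$ the point with $x=(\tfrac43\tau^2,\tfrac23\tau^2)$, $y=\tfrac12$, $\gamma=\tfrac43\tau^2$ is feasible for $P_\tau$. It is a Fritz John point, since (3.2)–(3.5) hold with $(\kappa,\lambda_1,\rho,\sigma)=(1,1,\tfrac3{10},\tfrac25)$ and the substitution in Lemma 3.1 is reversible.

The limit $x^*=0$, $y^*=\tfrac12$, $\gamma^*=0$ satisfies (a) and the LICQ. However, $Df=(-\tfrac45,1)$ and $D_x\mathcal L_1=(\tfrac12,-1)$ are linearly independent, so (4.1) fails for this $y^*$.

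## 6. Final remarks

Step 2 in the proof of Theorem 4.1 takes place entirely at the accumulation point. The theorem thus extends to inexact solutions. It suffices that the constraints of $P_{\tau_\nu}$ and equations (3.2)–(3.5) hold up to errors tending to zero, with unit multiplier vectors satisfying $\kappa,\lambda_j\ge0$.

The local reduction in [7] also yields results on global solutions and on the rate of convergence of the optimal values. These separate results are not addressed by the present argument.
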